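\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\LATE}{LATE}
\DeclareMathOperator{\avg}{avg}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Marginal Treatment Effects and the Price of Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can an estimator based on marginal treatment effects (MTE) be as robust to monotonicity violations as its estimand? I impose monotonicity only between instrument values that are at least a share $\delta$ of the propensity range apart. I then derive the minimax error for LATE among all estimators whose expectation never reverses the sign of the treatment effects. For any fixed $\delta\in(0,1)$, the rate is $n^{-1/3}$ under every finite order of smoothness. For polynomial MTE curves of degree two or more, root-$n$ estimation is possible if and only if $\delta<1/2$. For $0<\delta<1/2$, the best variance grows exponentially in the degree, at a rate that I give in closed form.
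\end{abstract}

\section{Introduction}

A common use of marginal treatment effects \citep{HV99,HV05} is to integrate the MTE curve over the support of the propensity score and report the result as a local average treatment effect (LATE). \citet{S24} shows that this estimand needs very little of \citet{IA94} monotonicity. The integral telescopes to a Wald ratio between the highest and the lowest instrument value, so defiers between any other pair of values do not matter. This is good news for judge designs, where monotonicity often fails, particularly between judges of similar stringency \citep{S26}.

With a continuous instrument, however, no agent is observed at either extreme. The researcher fits a polynomial or, as \citet{S24} suggests, runs local linear regressions near the two ends. Both methods compare similar judges with each other, and these are the comparisons that the estimand avoids. \citet{S24} leaves estimation open. In this note, I ask how much of the robustness of the estimand an estimator can keep, and at what cost in precision.

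I measure the violations by their reach. Under \emph{$\delta$-monotonicity}, two judges may rank cases differently only if their stringencies differ by less than a share $\delta$ of the full range. Imbens-Angrist monotonicity is $\delta=0$, and Sigstad's condition is $\delta=1$. I call an estimator \emph{$\delta$-robust} if, under $\delta$-monotonicity and with no functional form assumption, its expectation has the right sign whenever all treatment effects have the same sign. The Wald ratio has this property for every $\delta$.

I first show that the usual estimators lose it quickly. With uniformly distributed stringency, a fitted quadratic MTE curve can reverse the sign once $\delta$ exceeds $0.173$, and a quartic curve once $\delta$ exceeds $0.085$. A more flexible curve thus breaks down sooner, even though the exact curve never does.

Next, I determine the best precision that any $\delta$-robust estimator, linear or not, can achieve. Robustness is free as long as $\delta$ is no larger than the usual optimal bandwidth. For any fixed $\delta\in(0,1)$, it slows the rate to $n^{-1/3}$, and further derivatives of the MTE curve do not help. I also consider polynomial MTE curves. A linear curve can be estimated robustly at the root-$n$ rate for every $\delta<1$. From the quadratic curve onwards, there is a threshold at exactly half the range. Below it, the root-$n$ rate survives, but for $\delta>0$ the variance is exponential in the degree. At and above it, the rate is again no better than $n^{-1/3}$. All lower bounds are matched by linear estimators, which put non-negative weights on treatment effects.

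The sign requirement is the no-sign-reversal property of \citet{Small17} and is close to the weak causality of \citet{BBMT}. Those papers, like \citet{dC17} and \citet{FLL}, ask when a given estimand has a causal interpretation. I instead optimize precision over all estimators that keep the sign. \citet{Zhu} shows that a few defiers can make the sign of LATE impossible to learn with a binary instrument, and \citet{KMR} bound policy effects when judges' disagreement rates are limited. Here, LATE remains point identified throughout. On the statistical side, the closest work is \citet{A15}, who studies tests at a boundary point under a global sign restriction, for H\"older exponents up to one. The cube root is familiar as the rate of a non-negative kernel at a boundary \citep{FG}, and \citet{GI} criticize the weights of high-order polynomials in regression discontinuity designs. My lower bounds use a two-point argument in the style of \citet{BL}. To my knowledge, the dependence of the rate on $\delta$, the threshold at one half, and the exponential variance bound are new.

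\section{Robust Estimation of LATE}

I use the model of \citet{S24}, with the instrument $Z$ rescaled to $[0,1]$. An agent has potential outcomes $Y(0),Y(1)\in[0,1]$, a treatment effect $\beta\equiv Y(1)-Y(0)$, and a response type $S:[0,1]\to\{0,1\}$, measurable jointly in the agent and the instrument value. A \emph{population} is a distribution of $(Y(0),Y(1),S)$. We observe $n$ independent draws of $(Y,D,Z)$, where $D=S(Z)$ and $Y=Y(D)$. The following assumptions are maintained.

\begin{assumption}
(Exogeneity and exclusion). $Z$ is independent of $(Y(0),Y(1),S)$.
\end{assumption}
\begin{assumption}
(Design). $Z$ has a density $g$ with $0<\underline g\le g\le\bar g<\infty$. The propensity is $p(z)\equiv\E[S(z)]=p_0+\Delta z$, where $0<p_0<p_0+\Delta<1$. The design $(g,p_0,\Delta)$ is fixed and known.
\end{assumption}

Linearity of $p$ just labels instrument values by their propensity. Write
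\[
f(z)\equiv\E[Y\mid Z=z]=\E[Y(0)]+\E[\beta S(z)].
\]
The ``MTE curve'' is $f'/\Delta$. If $s(1)\ge s(0)$ for all response types $s$, then, as in \citet{S24},
\[
\LATE\equiv\E[\beta\mid S(0)=0,S(1)=1]=\frac{f(1)-f(0)}{\Delta}.
\]

\begin{defn}[$\delta$-Monotonicity]
Let $\delta\in[0,1]$. A function $m$ is \emph{$\delta$-increasing} if $m(y)\ge m(x)$ whenever $y-x\ge\delta$. A population is \emph{$\delta$-monotone} if all its response types are $\delta$-increasing.
\end{defn}

The gap condition resembles the semiorders of \citet{Luce}. It holds, for instance, in a selection model $S(z)=\one[z\ge U+e(z)]$, where judge $z$ perceives the agent's resistance $U$ with an error $|e(z)|\le\delta/2$. For every $\delta$, it implies $s(1)\ge s(0)$, so LATE is identified.

\begin{defn}[$\delta$-Robustness]
An estimator $\hat\theta$ is \emph{$\delta$-robust} if, in every $\delta$-monotone population, $\E[\hat\theta]\ge0$ when $\beta\ge0$ for all agents, and $\E[\hat\theta]\le0$ when $\beta\le0$ for all agents.
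\end{defn}

A researcher who uses a $\delta$-robust estimator may rely on a model for $f$ to gain precision. If that model is wrong, the estimator may miss LATE, but its expectation will not show harm from a treatment that harms no one.

\subsection{Checking the Robustness of Linear Estimators}

Let $\|\cdot\|$ be the norm of $L^2[0,1]$. For $h\in L^2[0,1]$ with $\int h=0$, define
\[
\hat\theta_h\equiv\frac1{n\Delta}\sum_{i=1}^n\frac{h(Z_i)Y_i}{g(Z_i)},\qquad w(s)\equiv\frac1\Delta\int_0^1h(z)s(z)\,dz.
\]
Then
\begin{equation}\label{eq:lin}
\E[\hat\theta_h]=\frac1\Delta\int hf=\E[w(S)\beta],\qquad \Var(\hat\theta_h)\le\frac{\|h\|^2}{n\Delta^2\underline g}.
\end{equation}
The weights $w(S)$ average to one if $\int zh(z)\,dz=1$. Let $h_+$ and $h_-$ be the positive and negative parts of $h$, set to zero outside $[0,1]$.

\begin{prop}\label{prop:lin}
The following are equivalent:
\begin{description}
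\item[i)] $\hat\theta_h$ is $\delta$-robust.
\item[ii)] $w(s)\ge0$ for every $\delta$-increasing response type $s$.
\item[iii)] $\int_0^{t+\delta}h_+\le\int_0^th_-$ for all $t\in[0,1]$.
\end{description}
If they fail, then $\E[\hat\theta_h]<0<\LATE$ in some $\delta$-monotone population in which $\beta\ge0$ for all agents and $s(0)\le s(z)\le s(1)$ for all $s$ and $z$.
\end{prop}

The population in the last sentence meets all three conditions of Theorem 1 in \citet{S24}. The exact MTE curve therefore gives the correct LATE, and the correct local effects on the treated and the untreated, while the estimator has the wrong sign.

Setting $t=0$ shows that robustness requires $h\le0$ almost everywhere on $[0,\delta]$. To see what this rules out, let $Z$ be uniform. With a fixed degree or bandwidth, the regressions below converge to $\Delta^{-1}\int hf$ for the stated $h$.

Consider first a least squares fit of a polynomial of degree $K$ to $f$, which gives an MTE curve of degree $K-1$. Let $N$ be the largest odd integer with $N\le K$, and let $L_k$ be the Legendre polynomials. The implied LATE has
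\[
h(z)=2\sum_{k\le N,\ k\text{ odd}}(2k+1)L_k(2z-1)=2L_{N+1}'(2z-1).
\]
This function turns positive at its first zero, so sign reversals are possible for all larger $\delta$. The first zero is $1/2$ for $K=1,2$, about $0.173$ for $K=3,4$, and about $0.085$ for $K=5,6$. In general, it is of order $K^{-2}$ \citep[Theorem 8.1.2]{Sz}.

Consider instead local linear regressions at the two ends, with a triangular kernel and bandwidth $b\le1/2$. Then $h(z)=-b^{-1}(6-12z/b)(1-z/b)$ on $[0,b]$, and sign reversals are possible for all $\delta>b/2$. Any fixed $\delta>0$ is eventually too large as the bandwidth shrinks.

\subsection{Estimating LATE from a Smooth MTE Curve}

Could some other estimator do better? For a class of populations $\mathcal F$, define
\[
R_n(\delta,\mathcal F)\equiv\inf_{\hat\theta\ \delta\text{-robust}}\ \sup_{\mathcal F}\ \E\big[(\hat\theta-\LATE)^2\big]^{1/2}.
\]
The infimum covers all $\delta$-robust estimators, including nonlinear ones and those that use $D$. Fix an integer $r\ge2$ and $H>0$. Let $\mathcal F_r$ contain the populations with $s(1)\ge s(0)$ for all $s$ and with $f\in C^r[0,1]$, $|f^{(r)}|\le H$. I write $u\lesssim v$ if $u\le Cv$ for a constant $C$, and $u\asymp v$ if $u\lesssim v\lesssim u$.

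\begin{thm}\label{thm:smooth}
(The price of robustness). For all $n\ge1$ and $\delta\in[0,1]$,
\[
R_n(\delta,\mathcal F_r)\asymp\min\left\{1,\ n^{-\frac r{2r+1}}+\left(\frac{\delta^{r-1}}n\right)^{1/3}+\frac1{\sqrt{n(1-\delta)}}\right\},
\]
where the constants depend only on $r$, $H$, and the design.
\end{thm}

The first term is the usual nonparametric rate \citep{Stone}. It dominates when $\delta\lesssim n^{-1/(2r+1)}$, so robustness to violations within one bandwidth is free. The second term dominates for any fixed $\delta\in(0,1)$ and gives the rate $n^{-1/3}$ for every $r$. The third term matters when $1-\delta\lesssim n^{-1/3}$. At $\delta=1$, where the estimand is still valid, no robust estimator is uniformly consistent.

The optimal estimator explains the second term. It compares average outcomes in two windows of width $\varepsilon$ at the ends of the support. This comparison has a bias of order $\varepsilon$. A local polynomial would remove the bias using nearby judges. A robust estimator must instead use judges at distance $\delta$, and this extrapolation leaves a bias of order $\varepsilon\delta^{r-1}$. Balancing that against a variance of order $1/(n\varepsilon)$ gives $(\delta^{r-1}/n)^{1/3}$.

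The lower bound is stronger than stated in three ways. First, it still holds if $\mathcal F_r$ is restricted to populations with Imbens-Angrist monotonicity. Second, it does not hinge on exact robustness. An estimator whose error over $\mathcal F_r$ is of smaller order than the displayed rate must have a wrong-signed expectation at least of the order of that rate in some $\delta$-monotone population. Third, the population with defiers behind the second term is observationally equivalent to one without defiers. No test of monotonicity can rule it out.

\subsection{Estimating LATE from a Polynomial MTE Curve}

Applied work typically assumes more than smoothness. Let $\mathcal P_K$ contain the populations with $s(1)\ge s(0)$ for all $s$ in which $f$ is a polynomial of degree at most $K$. Linear and quadratic MTE curves correspond to $K=2$ and $K=3$. As above, $N$ is the largest odd integer with $N\le K$. For $\delta<1/2$, define
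\[
\rho(\delta)\equiv\frac{\sqrt{1-\delta}+\sqrt\delta}{\sqrt{1-\delta}-\sqrt\delta},\qquad V_K(\delta)\equiv\min\{K^2,\delta^{-1}\}\,\rho(\delta)^{N-2}.
\]

\begin{thm}\label{thm:poly}
(The price of robustness with a polynomial MTE curve).
\begin{description}
\item[i)] If $K\in\{1,2\}$, then $R_n(\delta,\mathcal P_K)\asymp\min\{1,(n(1-\delta))^{-1/2}\}$.
\item[ii)] If $K\ge3$ and $\delta\ge1/2$, then $R_n(\delta,\mathcal P_K)\asymp\min\{1,n^{-1/3}+(n(1-\delta))^{-1/2}\}$.
\item[iii)] If $K\ge3$ and $\delta<1/2$, then
\[
V_K(\delta)\lesssim\liminf_{n\to\infty}nR_n(\delta,\mathcal P_K)^2\le\sup_{n}nR_n(\delta,\mathcal P_K)^2\lesssim V_K(\delta).
\]
\end{description}
The constants in i) and iii) depend only on the design. Those in ii) may also depend on $K$.
\end{thm}

Thus, once the MTE curve is allowed to bend, a robust root-$n$ estimator exists if and only if the violations reach less than half the range. For $1/2\le\delta<1$, knowing that $f$ is one of a four-parameter family of cubics gives no better rate than knowing that it has two bounded derivatives. The threshold has a simple source. When $\delta<1/2$, there are middle judges who can be compared with both extremes, and they can be used to correct for curvature. When $\delta\ge1/2$, a robust linear estimator can only subtract outcomes in the lower half of the range from outcomes in the upper half.

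Part iii) gives the cost of relying on the middle judges, uniformly in $K$ and $\delta$. Least squares attains a variance of order $K^2/n$. A robust estimator can match this order if and only if $K^2\delta$ stays bounded. For fixed $\delta>0$, its variance instead grows like $\rho(\delta)^K$. Since $\rho(0.1)=2$ and $\rho(0.2)=3$, two more polynomial terms multiply $V_K(\delta)$ by at least four when violations reach a tenth of the range, and by at least nine when they reach a fifth. I have not optimized the constants, so these numbers describe growth rates and are not finite-sample variance ratios.

\section{Conclusions}

Monotonicity between the two extreme instrument values identifies LATE, but with a continuous instrument it does not protect the estimators of LATE from sign reversals. What can be protected depends on how far the violations reach. I have derived the order of the resulting loss of precision for smooth and for polynomial MTE curves, together with estimators that attain it. The upper bounds treat the design as known, while the lower bounds apply all the more when it is not. Two questions remain: how estimated propensities affect the upper bounds, and whether nonlinear estimators gain from also assuming $s(0)\le s(z)\le s(1)$. By Proposition~\ref{prop:lin}, linear estimators do not.

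\appendix
\section{Proofs}

Let $\eta\equiv\min\{p_0,1-p_0-\Delta\}$. For a continuous function $m$ with $|m|\le\eta/8$, let $P_m$ be the law of $(Y,D,Z)$ under which $Y$ is binary, $Z$ and $D\mid Z$ follow the design, and
\[
\Pr[Y=1,D=0\mid Z=z]=\frac{1-p(z)}2,\qquad\Pr[Y=1,D=1\mid Z=z]=\frac{p(z)}2+\frac\eta8+m(z).
\]

\begin{lem}\label{lem:pop}
Let $m$ be continuous with $|m|\le\eta/8$.
\begin{description}
\item[i)] If $m$ is $\Delta/2$-Lipschitz, $P_m$ is generated by a $0$-monotone population.
\item[ii)] If $0\le m(y)-m(x)\le\Delta(y-x)/2$ whenever $y-x\ge\delta$, $P_m$ is generated by a $\delta$-monotone population with $\beta\ge0$. If, in addition, $m$ is $\Delta/2$-Lipschitz and $m(0)\le m\le m(1)$, all its types satisfy $s(0)\le s(z)\le s(1)$.
\end{description}
In both populations, $f=1/2+\eta/8+m$.
\end{lem}
\begin{proof}
Let $U$ be uniform on $[0,1]$, and let $Y(0)$ be an independent Bernoulli$(1/2)$ variable.

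\emph{Part i).} Set $S(z)=\one[U\le p(z)]$. Given $U$, let $Y(1)$ be Bernoulli$(1/2+\tau(U))$. Here $\tau(u)=(\eta/8+m(0))/p_0$ for $u\le p_0$, $\tau(p(z))=m'(z)/\Delta$ for almost all $z$, and $\tau(u)=0$ for $u>p(1)$. Then $|\tau|\le1/2$ and $\int_0^{p(z)}\tau=\eta/8+m(z)$, as required.

\emph{Part ii).} Let $\pi=\eta/4+2m$, so that $0\le\pi\le\eta/2$ and $0\le p-\pi\le1-\eta$. Split the agents independently of $(U,Y(0))$. A share $\eta$ has $S(z)=\one[\eta U<\pi(z)]$ and $Y(1)=1$. The rest have $S(z)=\one[(1-\eta)U<p(z)-\pi(z)]$ and $Y(1)=Y(0)$. The propensity is $p$, and $\Pr[Y=1,D=1\mid Z]=\pi+(p-\pi)/2$, which gives $P_m$. Both $\pi$ and $p-\pi$ are $\delta$-increasing, so all types are. Under the additional conditions, both functions are minimized at $0$ and maximized at $1$.
\end{proof}

Call $(m,\tilde m)$ an \emph{admissible pair} if $m$ satisfies the hypotheses of Lemma~\ref{lem:pop} i), $\tilde m$ satisfies those of the first sentence of Lemma~\ref{lem:pop} ii), and $\|m-\tilde m\|^2\le1/n$. Its \emph{gap} is $A\equiv m(0)-m(1)$. The population of Lemma~\ref{lem:pop} i) has $\LATE=-A/\Delta$.

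\begin{lem}\label{lem:two}
For every admissible pair and every estimator $\hat\theta$,
\[
A/\Delta\le e^{3\bar g/\eta}\,\E_m\big[(\hat\theta+A/\Delta)^2\big]^{1/2}-\E_{\tilde m}[\hat\theta],
\]
whenever the second moment is finite. In particular, a $\delta$-robust estimator has root mean squared error at least $e^{-3\bar g/\eta}A/\Delta$ under $P_m$.
\end{lem}
\begin{proof}
Given $Z$, the two laws differ only in the cells $(Y,D)=(1,1)$ and $(0,1)$. These have probability at least $\eta/2$ and $\eta/4$ under $P_m$. Hence $\chi^2(P_{\tilde m},P_m)\le6\bar g\|m-\tilde m\|^2/\eta\le6\bar g/(n\eta)$. The likelihood ratio of the full sample thus has second moment at most $e^{6\bar g/\eta}$. Apply the Cauchy-Schwarz inequality to $\E_{\tilde m}[\hat\theta+A/\Delta]$. For a robust estimator, $\E_{\tilde m}[\hat\theta]\ge0$ by Lemma~\ref{lem:pop} ii).
\end{proof}

\begin{lem}\label{lem:rob}
Let $0<\varepsilon\le(1-\delta)/2$ and $h=\varepsilon^{-1}(\one_{[1-\varepsilon,1]}-\one_{[0,\varepsilon]})+\kappa$. Suppose that $\kappa\in L^2$ vanishes outside $I=\{z:\delta+\varepsilon\le z\le1-\delta-\varepsilon\}$, that $\int\kappa=0$, and that $\int|\kappa|\le2$. Then $\int hs\ge0$ for every $\delta$-increasing type $s$, so $\hat\theta_h$ is $\delta$-robust.
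\end{lem}
\begin{proof}
The two end windows are at least $\delta$ apart, so they contribute a non-negative amount to $\int hs$. If $I$ is empty or $s$ is constant on $I$, then $\int\kappa s=0$. Otherwise, $s$ takes both values on $I$. This forces $s=0$ on $[0,\varepsilon]$ and $s=1$ on $[1-\varepsilon,1]$, so $\int hs\ge1-\int\kappa_-\ge0$. Robustness follows from \eqref{eq:lin}.
\end{proof}

\begin{proof}
(Proposition~\ref{prop:lin}.) By \eqref{eq:lin}, ii) implies i).

To compare ii) and iii), let $s\not\equiv0$ be $\delta$-increasing and put $t=\inf\{z:s(z)=1\}$. Then $s=0$ below $t$ and $s=1$ above $t+\delta$. Using $\int h_+=\int h_-$,
\[
\int hs\ge\int_{t+\delta}^\infty h-\int_t^{t+\delta}h_-=\int_0^th_--\int_0^{t+\delta}h_+.
\]
For any $t$, the right side equals $\int hs$ for the $\delta$-increasing type that is $0$ below $t$, $\one[h<0]$ on $[t,t+\delta)$, and $1$ thereafter. So ii) and iii) are equivalent.

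Finally, suppose $\int hs<0$ for a $\delta$-increasing type $s$. Redefine $s$ to be $0$ on $(-\infty,\varepsilon]$ and $1$ on $[1-\varepsilon,\infty)$, and let $m_\varepsilon(z)$ be its average over $[z-\varepsilon,z+\varepsilon]$. Both operations preserve the $\delta$-increasing property. Moreover, $m_\varepsilon$ is Lipschitz, $0=m_\varepsilon(0)\le m_\varepsilon\le m_\varepsilon(1)=1$, and $m_\varepsilon\to s$ in $L^2[0,1]$ as $\varepsilon\to0$. Fix $\varepsilon$ with $\int hm_\varepsilon<0$. Lemma~\ref{lem:pop} ii), applied to a small positive multiple of $m_\varepsilon$, gives the population in the last claim. In particular, i) fails.
\end{proof}

\begin{proof}
(Theorem~\ref{thm:smooth}.) \emph{Upper bound for $\delta\le1/8$.} Let
\[
\ell=\max\{2\delta,\tfrac14n^{-1/(2r+1)}\}\le\tfrac14,\qquad\varepsilon=c_1(n\ell^{2r-2})^{-1/3}.
\]
Then $\varepsilon/\ell\le c_14^{(2r+1)/3}$, which is small for a small constant $c_1>0$. Fix bounded functions $\psi_1,\dots,\psi_{r-1}$, supported on $[1,2]$, with $\int u^i\psi_j(u)\,du=\one[i=j]$ for $0\le i\le r-1$. Define
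\[
\kappa_0(z)=-\sum_{j=1}^{r-1}\frac{(\varepsilon/\ell)^j}{(j+1)\ell}\,\psi_j(z/\ell),\qquad k=\varepsilon^{-1}\one_{[0,\varepsilon]}+\kappa_0,\qquad h(z)=k(1-z)-k(z).
\]
We have $\int\kappa_0=0$ and $|\kappa_0|\lesssim\varepsilon/\ell^2$, and $\kappa_0$ is supported on $[\ell,2\ell]$. For $c_1$ small, $\delta+\varepsilon\le\ell$ and $\int|\kappa_0|\le1$. Thus $\hat\theta_h$ is $\delta$-robust by Lemma~\ref{lem:rob}.

By construction, $\int k=1$ and $\int z^jk(z)\,dz=0$ for $1\le j\le r-1$. Taylor expansions at the two endpoints bound the bias by a multiple of $\int z^r|k(z)|\,dz\lesssim\varepsilon\ell^{r-1}$. Also, $\|h\|^2\lesssim1/\varepsilon$. By \eqref{eq:lin}, the error is at most of order
\[
\varepsilon\ell^{r-1}+(n\varepsilon)^{-1/2}\asymp(\ell^{r-1}/n)^{1/3}\asymp n^{-r/(2r+1)}+(\delta^{r-1}/n)^{1/3}.
\]

\emph{Upper bound for $\delta>1/8$.} For $\delta<1$, use
\begin{equation}\label{eq:ends}
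h=\frac{\one_{[1-\varepsilon,1]}-\one_{[0,\varepsilon]}}{\varepsilon(1-\varepsilon)}
\end{equation}
with $\varepsilon=\min\{n^{-1/3},1-\delta\}/2$. This is robust by Lemma~\ref{lem:rob}. The bounds $0\le f\le1$ and $|f^{(r)}|\le H$ imply $|f'|\lesssim1$. The error is therefore at most of order $\varepsilon+(n\varepsilon)^{-1/2}\lesssim n^{-1/3}+(n(1-\delta))^{-1/2}$. For any $\delta$, the zero estimator is robust and has error at most one.

\emph{Lower bound.} I give one admissible pair for each term and apply Lemma~\ref{lem:two}. Let $\chi:[0,\infty)\to[0,1]$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. In each pair, $m$ and its derivatives up to order $r$ are bounded by a multiple of a constant $c>0$. Choosing $c$ small therefore makes Lemma~\ref{lem:pop} i) applicable and places its population in $\mathcal F_r$.

(a) Let $\ell=n^{-1/(2r+1)}$, $m(z)=c\ell^r\chi(z/\ell)$, and $\tilde m=0$. Then $\|m-\tilde m\|^2\le c^2/n$, and the gap is $cn^{-r/(2r+1)}$.

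(b) If $\delta<n^{-1/(2r+1)}$, the second term is smaller than the first. Otherwise, $\varepsilon\equiv(n\delta^{2r-2})^{-1/3}\le\delta$. Let
\[
m(z)=c\delta^{r-1}(\varepsilon-z)\chi(z/\delta),\qquad\tilde m=\min\{m,0\}.
\]
The function $\tilde m$ is non-positive and vanishes on $[\delta,1]$, so it is $\delta$-increasing. Like $m$, it is $\Delta/2$-Lipschitz, so both parts of Lemma~\ref{lem:pop} apply to it. The two functions differ only on $[0,\varepsilon]$, and $\|m-\tilde m\|^2\le c^2\delta^{2r-2}\varepsilon^3=c^2/n$. The gap is $c\varepsilon\delta^{r-1}=c(\delta^{r-1}/n)^{1/3}$.

(c) Let $\gamma=\max\{1-\delta,1/n\}$, $m(z)=c(n\gamma)^{-1/2}(1/2-z)$, and $\tilde m=\omega m$, where
\[
\omega(z)=\min\big\{1,\ (\min\{z,1-z\}/\gamma-1)_+\big\}.
\]
If $y-x\ge\delta$, then $x\le\gamma$ and $1-y\le\gamma$, so $\tilde m(x)=\tilde m(y)=0$. The set where $\omega<1$ has length at most $4\gamma$, so $\|m-\tilde m\|^2\le c^2/n$. The gap is $c\min\{1,(n(1-\delta))^{-1/2}\}$.

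The largest of these gaps has the claimed order.
\end{proof}

\begin{proof}
(Theorem~\ref{thm:poly}.) I use two classical facts \citep{Riv}. Let $T_k$ be the Chebyshev polynomial of degree $k$, and let $u$ be a polynomial of degree at most $k$ with $|u|\le1$ on $[-b,b]$. Then $|u'|\le k^2/b$ on $[-b,b]$ (Markov's inequality), and $|u(x)|\le T_k(|x|/b)$ for $|x|\ge b$.

\emph{Part i).} If $f$ is quadratic, $f(1-z)-f(z)=(1-2z)(f(1)-f(0))$. Hence \eqref{eq:ends} with $\varepsilon=(1-\delta)/2$ is unbiased, and its variance is at most of order $1/(n(1-\delta))$. The zero estimator gives the bound of one. Pair (c) gives the lower bound, since its $m$ is linear.

\emph{Part ii).} By Markov's inequality, $|f'|\le K^2$, so the upper bound for $\delta>1/8$ in Theorem~\ref{thm:smooth} applies. For the lower bound, use pair (c) together with
\[
m(z)=c(z-\varepsilon)(1-\varepsilon-z)(z-\tfrac12),\qquad\tilde m=m\one_{[\varepsilon,1-\varepsilon]},\qquad\varepsilon=\tfrac14n^{-1/3}.
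\]
Here $\tilde m\le0$ on $[0,1/2]$ and $\tilde m\ge0$ on $[1/2,1]$, so $\tilde m$ is $\delta$-increasing for $\delta\ge1/2$. Both functions are bounded and Lipschitz with constants of order $c$, and $\|m-\tilde m\|^2\lesssim c^2\varepsilon^3$. The pair is admissible for small $c$, and its gap is $c\varepsilon(1-\varepsilon)\asymp n^{-1/3}$.

\emph{Part iii), notation.} Change variables to $x=2z-1\in[-1,1]$. Put $d=2\delta$, $a=1-d$, $J=N-2$, and $\rho=\rho(\delta)=(1+\sqrt{1-a^2})/a$. Then $\log\rho=\operatorname{arcosh}(1/a)=\operatorname{artanh}\sqrt{1-a^2}$, and so
\begin{equation}\label{eq:rho}
\tfrac12\rho^k\le T_k(1/a)\le\rho^k,\qquad\rho\ge1/a,\qquad\log\rho\ge\sqrt d,\qquad\log\rho\le3\sqrt\delta\ \text{ if }\delta\le\tfrac18.
\end{equation}

\emph{Part iii), upper bound.} Suppose first that $\delta\ge K^{-2}$. Let $c_2=1/72$, $\xi=c_2d\rho^{-J}$, and $b=a-\xi$. With $t=(J-1)\sqrt d$, \eqref{eq:rho} gives $\xi/a\le c_2de^{-t}$. Therefore
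\[
\frac{N^2\xi}a\le c_2(3+t)^2e^{-t}\le9c_2,\qquad\frac{J\xi}{a\sqrt d}\le c_2(1+t)e^{-t}\le c_2.
\]
In particular, $b\ge a/2\ge\xi$. Moreover,
\[
\operatorname{arcosh}(1/b)-\operatorname{arcosh}(1/a)=\int_b^a\frac{du}{u\sqrt{1-u^2}}\le\frac{2\xi}{a\sqrt d},
\]
so $T_J(1/b)\le e^{2c_2}\rho^J\le2\rho^J$.

Partition $[0,b]$ into intervals $I_j$ with lengths between $\xi$ and $2\xi$, and let $I_*=[1-\xi,1]$. Let $q$ be an odd polynomial of degree at most $N$. Write $|q|_b=\max_{[-b,b]}|q|$ and $|q|_*=\max_j|\avg_{I_j}q|$, where $\avg$ denotes the average over an interval. By Markov's inequality,
\[
|q|_b\le|q|_*+2\xi N^2|q|_b/b\le|q|_*+|q|_b/2,
\]
so $|q|_b\le2|q|_*$. If also $q(1)=0$, then $q=(1-x^2)u$, where $u$ has degree at most $J$ and $|u|\le|q|_b/d$ on $[-b,b]$. Since $1-x^2\le2\xi$ on $I_*$,
\[
|\avg_{I_*}q|\le2\xi\,T_J(1/b)\,|q|_b/d\le8c_2|q|_*\le|q|_*/2.
\]
By the Hahn-Banach theorem for the maximum norm, there are numbers $\lambda_j$ with $\sum_j|\lambda_j|\le1/2$ such that
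\[
\Lambda(q)\equiv\avg_{I_*}q+\sum_j\lambda_j\avg_{I_j}q
\]
vanishes for all such $q$ with $q(1)=0$. Applying this to $q-q(1)x$ shows that $\Lambda(q)=\mu q(1)$ for every odd $q$ of degree at most $N$, where $\mu=\Lambda(x)\ge1-\xi/2-1/2\ge1/4$.

Let $k$ be the step function on $[0,1]$ with $\int k(z)q(2z-1)\,dz=\Lambda(q)$ for all integrable $q$, and set $h(z)=(k(z)-k(1-z))/\mu$. Lemma~\ref{lem:rob} applies to $\mu h$ with $\varepsilon=\xi/2$, so $\hat\theta_h$ is $\delta$-robust. If $f$ has degree at most $K$, then $f(z)-f(1-z)$ is an odd polynomial in $x$ of degree at most $N$. Hence $\int hf=f(1)-f(0)$, and $\hat\theta_h$ is unbiased on $\mathcal P_K$. Finally, $\|h\|^2\lesssim1/\xi\lesssim\rho^{N-2}/\delta=V_K(\delta)$.

If $\delta<K^{-2}$, use the estimator built for $\delta'=K^{-2}$, which is also $\delta$-robust. By \eqref{eq:rho}, $\rho(\delta')^{N-2}\le e^3$, so $\|h\|^2\lesssim K^2\le V_K(\delta)$.

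\emph{Part iii), lower bound.} Let $q$ be an odd polynomial in $x$ of degree at most $N$ with $q(1)<0$. Let $\tilde q$ be Lipschitz on $[-1,1]$ with $\tilde q(y)\ge\tilde q(x)$ whenever $y-x\ge d$. Viewed as functions of $z$ and multiplied by $n^{-1/2}/\|q-\tilde q\|$, they form an admissible pair for all large $n$. Lemma~\ref{lem:two} gives
\begin{equation}\label{eq:ratio}
\liminf_{n\to\infty}nR_n(\delta,\mathcal P_K)^2\gtrsim\frac{q(1)^2}{\int_{-1}^1(q-\tilde q)^2\,dx}.
\end{equation}
For $q=-L_{N+1}'$ and $\tilde q=0$, the ratio is $(N+1)(N+2)/4\ge K^2/4$. This proves the claim when $\rho^{N-2}\le C_0$, for any absolute constant $C_0$. Assume from now on that $\rho^{N-2}>C_0$, with $C_0$ large. In particular, $d>0$.

Let $M=\lfloor d^{-1/2}\rfloor$, so that $1/2\le M\sqrt d\le1$, and let $J'=N-2-6(M-1)$. Either $M=1$ or $\delta\le1/8$, so \eqref{eq:rho} gives $\rho^{J'}\ge e^{-18}\rho^{N-2}$. For large $C_0$, $J'$ is thus a positive odd integer, and $\Gamma\equiv T_{J'}(1/a)\gtrsim\rho^{N-2}$.

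Put $\sigma=\sqrt{1+d}$ and define
\[
\varphi(x)=\frac{1-T_{2M}(x)/T_{2M}(\sigma)}{\sigma^2-x^2},\qquad G(x)=d\cdot\int_0^x\varphi(t)^2\,dt,\qquad v(x)=\frac{d^2}{(\sigma^2-x^2)^2}.
\]
Then $\varphi$ is an even polynomial of degree $2M-2$, and $G$ is an odd polynomial of degree $4M-3\le N$. Since $T_{2M}(\sigma)=\cosh(2M\operatorname{arsinh}\sqrt d)\ge\cosh(0.88)>4/3$,
\[
\tfrac14\le(\sigma^2-x^2)\varphi(x)\le2\quad\text{on }[-1,1].
\]
As $\sigma^2-t^2\ge d+1-t$ on $[0,1]$, it follows that $G(1)\le4$. For $t,x\in[-1,1]$ with $|t-x|\le d$, we have $\sigma^2-t^2\le3(\sigma^2-x^2)$. Integrating over $[x,x+d]$ or over $[y-d,y]$ then gives
\begin{equation}\label{eq:G}
G(y)-G(x)\ge\max\{v(x),v(y)\}/144\quad\text{whenever }y-x\ge d.
\end{equation}

Let $\lambda=16\cdot144$ and $\xi=64(4\lambda+1)d/\Gamma$. For large $C_0$, $\xi\le d$, so $x_\xi\equiv\sqrt{1-\xi}\ge a$. Define
\[
q_0(x)=(1-\xi-x^2)\,d^2\varphi(x)^3\,T_{J'}(x/a),\qquad\tilde q_0=q_0\one_{[-x_\xi,x_\xi]},
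\]
and let $q=q_0+\lambda G$ and $\tilde q=\tilde q_0+\lambda G$. The polynomial $q_0$ is odd and has degree $2+6(M-1)+J'=N$. The bounds on $\varphi$ give
\[
|q_0|\le8v\ \text{ on }[-a,a],\qquad q_0\ge0\ \text{ on }[a,x_\xi],\qquad|q_0|\le\frac{8\xi\Gamma}d\ \text{ on }[x_\xi,1],
\]
and $q_0(1)\le-\xi\Gamma/(64d)=-(4\lambda+1)$.

If $y-x\ge d$, then $y\ge-a$ and $x\le a$. Hence $\tilde q_0(y)\ge-8v(y)$ and, by oddness, $\tilde q_0(x)\le8v(x)$. With \eqref{eq:G}, this yields $\tilde q(y)\ge\tilde q(x)$. The function $\tilde q$ is Lipschitz because $q_0(\pm x_\xi)=0$. Also, $q(1)\le-(4\lambda+1)+4\lambda=-1$. Finally, $q-\tilde q$ is bounded by an absolute constant and vanishes outside a set of length at most $2\xi$. The ratio in \eqref{eq:ratio} is therefore at least of order
\[
1/\xi\asymp\Gamma/d\gtrsim\rho^{N-2}/\delta\ge V_K(\delta).\qedhere
\]
\end{proof}

\end{document}
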